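# WHEN DOES A PSEUDOMONOTONE SUBDIFFERENTIAL MAKE A FUNCTION PSEUDOCONVEX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous, radially continuous function is known to be pseudoconvex exactly when its subdifferential is pseudomonotone. We extend this equivalence to lower semicontinuous functions with convex domain which are continuous on the segments of their domain and have finite slope wherever radial continuity fails. The extension holds for the Clarke–Rockafellar subdifferential in any Banach space and for the Fréchet, Hadamard and limiting subdifferentials in Asplund spaces. It covers locally Lipschitzian functions restricted to closed convex sets. Neither the continuity assumption nor the slope assumption can be omitted, and Hölder continuity on the domain is not enough. We also construct, in each Banach space of dimension at least two, a continuous pseudoconvex function and a lower semicontinuous non-pseudoconvex function with the same subdifferential. This answers a question of Daniilidis and Hadjisavvas in the negative, and shows that no property of the subdifferential alone characterizes pseudoconvexity among lower semicontinuous functions.

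## 1 Introduction

Much of generalized convexity rests on a correspondence between classes of functions and classes of operators. For convexity and quasiconvexity this correspondence requires nothing of the function beyond lower semicontinuity ([2], [13], [18]). Pseudoconvexity has remained an exception.

Karamardian [12] showed that a differentiable function is pseudoconvex if and only if its gradient is pseudomonotone. Nonsmooth versions are due to Penot and Quang [19] and to Aussel [1]; see also [10]. Our starting point is the version of Penot [18, Theorem 12], which applies to an abstract subdifferential and to a lower semicontinuous (l.s.c.) function whose restrictions to lines are continuous. This assumption of *radial continuity* excludes the usual encoding of a constraint, since a finite function extended by $+\infty$ outside a nonempty proper closed convex subset never satisfies it. Daniilidis and Hadjisavvas [5] proved that, for the Clarke–Rockafellar subdifferential, pseudoconvexity implies pseudomonotonicity as soon as the domain is convex. They left open whether the reverse implication needs radial continuity.

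We show that this assumption can be considerably weakened but cannot be suppressed. Approximate mean value theorems provide subgradients near a segment, whereas the problem calls for subgradients on the segment itself. In section 3 we obtain them for l.s.c. quasiconvex functions: along any given line, a subgradient exists at almost every point where the derivative along the line is positive and the slope is finite. This holds for the Fréchet subdifferential in Asplund spaces, for the Hadamard subdifferential in spaces with a fragmentable dual ball, and for the Clarke–Rockafellar subdifferential in all Banach spaces. The differentiability theorems of Crouzeix [4] and Rabier [21] are related in spirit, but their exceptional sets may contain the whole line under consideration.

In section 4 we deduce, in the same settings and under the reliability assumption of [18], that a l.s.c. function with a pseudomonotone subdifferential can violate pseudoconvexity only along segments of a degenerate kind. This yields our main characterization, Theorem 10, which applies in particular to l.s.c. functions that are locally Lipschitzian relative to their domain.

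Section 5 settles the question of [5]. In dimension at least two, and for the usual subdifferentials between those of Fréchet and of Clarke–Rockafellar, one and the same operator can be the subdifferential of a pseudoconvex function and of a function which is not pseudoconvex. Section 6 shows that neither the continuity condition nor the slope condition of Theorem 10 can be dropped. Radial continuity is sometimes understood as mere continuity on the segments of the domain (see for instance [17]); with that meaning it does not suffice.

We do not treat pseudoconvexity with respect to radial Dini derivatives, which is a one-dimensional notion (see [11]). For subdifferentials smaller than the Fréchet one, such as the proximal subdifferential, our slope criterion is not claimed.

## 2 Subdifferentials and their basic properties

Throughout, $X$ is a real Banach space and functions take their values in $\mathbb R\cup\{+\infty\}$. We write $[f<r]$ and $[f\le r]$ for sublevel sets and $B(x,r)$ for closed balls. For a l.s.c. function $f$, a point $x\in\operatorname{dom}f$ and $v\in X$, the Hadamard, Clarke–Rockafellar and dag derivatives are

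$$f^{!}(x,v):=\liminf_{(h,w)\to(0_+,v)}\frac{f(x+hw)-f(x)}{h},$$

$$f^{\uparrow}(x,v):=\sup_{r>0}\ \limsup_{\substack{(h,u)\to(0_+,x)\\ f(u)\to f(x)}}\ \inf_{w\in B(v,r)}\frac{f(u+hw)-f(u)}{h},$$

$$f^{\dagger}(x,v):=\limsup_{\substack{(h,u)\to(0_+,x)\\ u\in\operatorname{dom}f}}\frac{f(u+h(v+x-u))-f(u)}{h}.$$

The sets of continuous linear minorants of these functions of $v$ are denoted by $\partial^!f(x)$, $\partial^\uparrow f(x)$ and $\partial^\dagger f(x)$. The Fréchet subdifferential $\partial^-f(x)$ consists of those $x^*\in X^*$ for which $f(u)\ge f(x)+\langle x^*,u-x\rangle+o(\|u-x\|)$. One has
$$\partial^-\subset\partial^!\subset\partial^\uparrow\subset\partial^\dagger .$$

We use the abstract framework of [18]. A *subdifferential* $\partial$ assigns to $f$ and $x$ a subset $\partial f(x)$ of $X^*$, empty for $x\notin\operatorname{dom}f$. This set depends only on the values of $f$ near $x$, is the Fenchel subdifferential when $f$ is convex, contains $0$ when $x$ is a local minimizer, and is translated by $l$ when $l\in X^*$ is added to $f$.

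The space $X$ is *$\partial$-reliable* if the following holds. Whenever $f$ is l.s.c., $g$ is convex and Lipschitzian, $x\in\operatorname{dom}f$ minimizes $f+g$ and $\varepsilon>0$, there are $u,v\in B(x,\varepsilon)$, $u^*\in\partial f(u)$ and $v^*\in\partial g(v)$ with $|f(u)-f(x)|<\varepsilon$ and $\|u^*+v^*\|\le\varepsilon$. Every Banach space is $\partial^\uparrow$-reliable [3, Section 2.9] and every Asplund space is $\partial^-$-reliable [7]. Reliability passes to larger subdifferentials.

The function $f$ is *pseudoconvex* (for $\partial$) if, for all $x,y\in X$,
$$x^*\in\partial f(x),\quad \langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad f(y)\ge f(x).$$
The operator $\partial f$ is *pseudomonotone* if
$$x^*\in\partial f(x),\quad y^*\in\partial f(y),\quad\langle x^*,y-x\rangle>0\quad\Longrightarrow\quad\langle y^*,y-x\rangle>0 .$$
It is *quasimonotone* if the same premises imply $\langle y^*,y-x\rangle\ge0$.

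We need two known results. The first is a consequence of the approximate mean value theorem, which goes back to Zagrodny [25].

**Theorem 1** ([18, Theorems 8 and 10]). *Let $X$ be $\partial$-reliable and let $f$ be l.s.c.*

*(a) If $f(a)<f(b)<+\infty$, there are $c\in[a,b[$, a sequence $c_n\to c$ and $c_n^*\in\partial f(c_n)$ such that $\langle c_n^*,b-c_n\rangle>0$ for all $n$.*

*(b) If $\partial f$ is quasimonotone, then $f$ is quasiconvex.*

The next observation is also standard.

**Lemma 2.** *Let $f$ be l.s.c. and quasiconvex and let $x^*\in\partial^\dagger f(x)$. If $f(y)<f(x)$, or if $y$ is a global minimizer of $f$, then $\langle x^*,y-x\rangle\le0$.*

Proof. In both cases $f(u)\ge f(y)$ for $u$ near $x$. For such $u$ and $h\in\,]0,1[$ we get $f(u+h(y-u))\le f(u)$. Hence $f^\dagger(x,y-x)\le0$. □

We say that $f$ is *radially u.s.c.* at $z\in\operatorname{dom}f$ if $\limsup_{h\to0_+}f(z+hv)\le f(z)$ for every $v\in X$. We say that $f$ has *finite slope* at $z$ if $z$ belongs, for some integer $k\ge1$, to
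$$\Sigma_k:=\{z\in\operatorname{dom}f:\ f(u)\ge f(z)-k\|u-z\|\ \text{ whenever }\|u-z\|<1/k\}.$$
This one-sided condition, also called calmness from below, is insensitive to upward jumps. It holds if $\partial^-f(z)$ is nonempty, if Plastria's lower subdifferential [20] at $z$ is nonempty, or if the restriction of $f$ to its domain is Lipschitzian near $z$.

A metric $d$ *fragments* a compact Hausdorff space $K$ if every nonempty subset of $K$ has nonempty relatively open subsets of arbitrarily small $d$-diameter. Dual balls always carry the weak\* topology.

**Definition 3.** *The pair $(X,\partial)$ is said to be ample if one of the following conditions holds:*

*(H$_1$) $X$ is an Asplund space and $\partial^-\subset\partial$;*

*(H$_2$) the unit ball of $X^*$ is fragmented by some metric and $\partial^!\subset\partial$;*

*(H$_3$) $\partial^\uparrow\subset\partial$.*

When $X$ is an Asplund space, the dual ball is fragmented by the norm [15]. The condition on $X$ in (H$_2$) is also satisfied by separable spaces and, more generally, by spaces with a Gâteaux smooth norm [23].

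## 3 Subgradients along a prescribed line

The open sets of the *density topology* of $\mathbb R$ are the measurable sets which have Lebesgue density one at each of their points [16, Chapter 22]. This topology is finer than the usual one. For a measurable set $T$, the points of $T$ at which $T$ has density one form a density-open set of full measure in $T$.

The following lemma is the classical argument on minimal upper semicontinuous multimappings ([22], [8, Chapter 5]), applied to this topology.

**Lemma 4.** *Let $E\subset\mathbb R$ be density-open and endowed with the density topology. Let $K$ be a compact Hausdorff space fragmented by a metric $d$, and let $F:E\rightrightarrows K$ have nonempty values and a closed graph. Then $F$ has a selection which, at almost every point of $E$, is continuous both for the topology of $K$ and for $d$.*

Proof. By compactness and Zorn's lemma, $F$ contains a multimapping $M$ which is minimal among those with nonempty values and a closed graph. As $K$ is compact, $M$ is upper semicontinuous.

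Let $O_j$ be the union of the open sets $V\subset E$ with $\operatorname{diam}M(V)<1/j$. We claim that $O_j$ is dense in $E$. Given a nonempty open set $U\subset E$, choose an open set $W\subset K$ such that $W\cap M(U)$ is nonempty and has diameter less than $1/j$. Removing $U\times W$ from the graph of $M$ leaves a strictly smaller closed set. By minimality, $M(\rho)\subset W$ for some $\rho\in U$. The set $\{\rho\in U:M(\rho)\subset W\}$ is therefore nonempty; it is open and contained in $O_j$. This proves the claim.

The measurable set $E\setminus O_j$ contains no nonempty density-open set, so it is null. At a point of $\bigcap_jO_j$ the multimapping $M$ is single-valued and any selection of $M$ is $d$-continuous. Continuity for the topology of $K$ at such a point follows from upper semicontinuity. □

**Theorem 5.** *Suppose $(X,\partial)$ is ample and $f$ is l.s.c. and quasiconvex. Let $a\in X$, $e\in X\setminus\{0\}$, $z(\sigma):=a+\sigma e$ and $\varphi(\sigma):=f(z(\sigma))$. Let $D$ be the set of those $\sigma$ for which $\varphi$ is finite near $\sigma$ and differentiable at $\sigma$, $\varphi'(\sigma)>0$, and $f$ has finite slope at $z(\sigma)$.*

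*Then, for every $\sigma\in D$ outside a null set, there is $z^*\in\partial f(z(\sigma))$ with $\langle z^*,e\rangle>0$. Under (H$_1$) (resp. (H$_2$)) one can take $z^*$ in $\partial^-f(z(\sigma))$ (resp. $\partial^!f(z(\sigma))$) with $\langle z^*,e\rangle=\varphi'(\sigma)$.*

Proof. For an integer $k\ge1$ and $\sigma$ in the interval $\operatorname{dom}\varphi$, set
$$F_k(\sigma):=\{n\in X^*:\ \|n\|\le k,\ \ \langle n,e\rangle=1,\ \ \langle n,u-z(\sigma)\rangle\le0\ \ \forall u\in[f<\varphi(\sigma)]\}.$$
The graph of $F_k$ is closed in $\operatorname{dom}\varphi\times kB_{X^*}$. Indeed, let $(\sigma_i,n_i)$ be a net in this graph converging to $(\sigma,n)$, and let $f(u)<\varphi(\sigma)$. Since $\varphi$ is l.s.c., eventually $f(u)<\varphi(\sigma_i)$, so that $\langle n_i,u-z(\sigma_i)\rangle\le0$. This inequality passes to the limit because $(n_i)$ is bounded.

By compactness of $kB_{X^*}$, the set $T_k:=\{\sigma:F_k(\sigma)\ne\emptyset\}$ is closed in $\operatorname{dom}\varphi$, hence measurable. Let $E_k$ be the set of points of $T_k$ at which $T_k$ has density one.

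*Step 1: almost every point of $D$ belongs to some $E_k$.* Put $G_k:=\{\sigma:z(\sigma)\in\Sigma_k\}$, so that $D\subset\bigcup_kG_k$. Only countably many points of $G_k$ are isolated from the right in $G_k$. Let $\sigma\in D\cap G_k$ be the limit of a strictly decreasing sequence $(\sigma_j)$ in $G_k$, and let $S:=[f\le\varphi(\sigma)]$. If $u\in S$ and $\|u-z(\sigma_j)\|<1/k$, then
$$\varphi(\sigma)\ge f(u)\ge\varphi(\sigma_j)-k\|u-z(\sigma_j)\|.$$
Thus the distance function to $S$ satisfies
$$d_S(z(\sigma_j))\ge k^{-1}\min\{1,\varphi(\sigma_j)-\varphi(\sigma)\}.$$
The function $d_S$ is convex and continuous and vanishes at $z(\sigma)$. Its derivative at this point in the direction $e$ is therefore at least $\varphi'(\sigma)/k>0$. Hence $d_S$ has a Fenchel subgradient $p$ at $z(\sigma)$ with $\langle p,e\rangle>0$. Since $\langle p,u-z(\sigma)\rangle\le0$ for $u\in S$, we get $p/\langle p,e\rangle\in F_l(\sigma)$ for large $l$. So $D\setminus\bigcup_lT_l$ is countable, and $D\setminus\bigcup_lE_l$ is null.

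*Step 2: a lower estimate.* Fix $k$ and a selection $m$ of $F_k$ on $E_k$. Let $\sigma\in D\cap E_k$, $z:=z(\sigma)$ and $c:=\varphi'(\sigma)$. Let $U\subset E_k$ be a density-open set containing $\sigma$. Suppose $h_j\to0_+$, $v_j\in X$ and $\lambda\in\mathbb R$ are such that, for all large $j$,
$$\langle m(\rho),v_j\rangle\ge\lambda\qquad\text{for all }\rho\in U.\tag{1}$$
We claim that
$$\liminf_j\frac{f(z+h_jv_j)-f(z)}{h_j}\ge c\lambda.\tag{2}$$
Take $\mu<\lambda$. As $U$ has density one at $\sigma$, the distance from $\sigma+h\mu$ to $U$ is $o(h)$. So there are $\rho_j\in U$ with $(\rho_j-\sigma)/h_j\to\mu$. For large $j$,
$$\langle m(\rho_j),z+h_jv_j-z(\rho_j)\rangle=h_j\langle m(\rho_j),v_j\rangle-(\rho_j-\sigma)>0.$$
By the definition of $F_k(\rho_j)$ this gives
$$f(z+h_jv_j)\ge\varphi(\rho_j)=f(z)+c\mu h_j+o(h_j).$$
Letting $\mu$ tend to $\lambda$ we obtain (2).

*Step 3: conclusion.* By Step 1 it suffices to treat almost every $\sigma\in D\cap E_k$, with $k$ fixed.

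Assume (H$_1$). Choose $m$ by Lemma 4, with $d$ the norm metric, and let $\sigma$ be a point of norm continuity of $m$. If $c\,m(\sigma)\notin\partial^-f(z)$, there are $\eta>0$, $h_j\to0_+$ and unit vectors $v_j$ such that
$$h_j^{-1}(f(z+h_jv_j)-f(z))\le c\langle m(\sigma),v_j\rangle-\eta .$$
We may assume that $\langle m(\sigma),v_j\rangle$ has a limit $\ell$. Given $\varepsilon>0$, choose $U$ on which $\|m(\rho)-m(\sigma)\|<\varepsilon$. Then (1) holds with $\lambda=\ell-2\varepsilon$, and (2) yields $c(\ell-2\varepsilon)\le c\ell-\eta$. This is false for small $\varepsilon$. So $z^*:=c\,m(\sigma)$ belongs to $\partial^-f(z)$, and $\langle z^*,e\rangle=c$.

Assume (H$_2$). Choose $m$ by Lemma 4 and let $\sigma$ be a point of weak\* continuity of $m$. Given $v\in X$ and $\varepsilon>0$, choose $U$ on which $|\langle m(\rho)-m(\sigma),v\rangle|<\varepsilon$. Since $m$ is bounded, (1) holds with $\lambda=\langle m(\sigma),v\rangle-2\varepsilon$ for any sequence $v_j\to v$. By (2), $f^!(z,v)\ge c\langle m(\sigma),v\rangle$ for all $v$. Thus $z^*:=c\,m(\sigma)$ belongs to $\partial^!f(z)$.

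Assume (H$_3$). Take any selection $m$ and $U=E_k$. Condition (1) holds with any $\lambda<-k\|v\|$ when $v_j\to v$, and with any $\lambda<1$ when $v_j\to e$. Hence
$$f^\uparrow(z,v)\ge f^!(z,v)\ge-ck\|v\|\quad(v\in X),\qquad f^\uparrow(z,e)\ge f^!(z,e)\ge c .$$
When $f^\uparrow(z,\cdot)$ does not take the value $-\infty$, the set $\partial^\uparrow f(z)$ is nonempty and $f^\uparrow(z,\cdot)$ is its support function ([24], [3, Section 2.9]). So some $z^*\in\partial^\uparrow f(z)$ satisfies $\langle z^*,e\rangle>0$. □

A first consequence is a mean value inequality with a Fréchet subgradient taken on the segment itself.

**Corollary 6.** *Let $X$ be an Asplund space and let $f$ be l.s.c., quasiconvex and locally Lipschitzian relative to its domain. If $f(a)<f(b)<+\infty$, there are $c\in\,]a,b[$ and $c^*\in\partial^-f(c)$ such that*
$$\langle c^*,b-a\rangle\ge f(b)-f(a).$$

Proof. With $e=b-a$, the function $\varphi$ is Lipschitzian on $[0,1]$. Hence $\varphi'\ge\varphi(1)-\varphi(0)>0$ on a subset of $]0,1[$ of positive measure. This subset is contained in $D$, and Theorem 5 applies. □

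Quasiconvexity is essential here: the function $(s,t)\mapsto s-|t|$ has no Fréchet subgradient on the line $t=0$.

## 4 Characterizations of pseudoconvexity

We first isolate the segments along which pseudoconvexity may be lost.

**Definition 7.** *A segment $[a,b]\subset\operatorname{dom}f$ with $f(a)<f(b)$ is singular for $f$ if both of the following conditions hold:*

*(i) there is no $z\in[a,b]$ with $f(z)<f(b)$ at which $f$ is radially u.s.c.;*

*(ii) the values in $]f(a),f(b)[$ which $f$ takes at points of $[a,b]$ where it has finite slope form a null set.*

The next result requires no regularity of $f$ other than lower semicontinuity. The proof of part (a) is the usual mean value argument ([1], [19]); the new information is in part (b).

**Theorem 8.** *Let $X$ be $\partial$-reliable and let $f$ be l.s.c. with $\partial f$ pseudomonotone. Suppose that*
$$x^*\in\partial f(x),\qquad\langle x^*,y-x\rangle\ge0,\qquad f(y)<f(x).$$

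*(a) One has $x^*\ne0$ and $\langle x^*,y-x\rangle=0$. The segment $[y,x]$ lies in $\operatorname{dom}f$ and satisfies condition (i) of Definition 7.*

*(b) If $(X,\partial)$ is ample, then $[y,x]$ is singular for $f$.*

Proof. By Theorem 1(b), $f$ is quasiconvex, so $[y,x]\subset\operatorname{dom}f$.

(a) Let $u$ be any point with $f(u)<f(x)$. Theorem 1(a) provides $c_n\to c\in[u,x[$ and $c_n^*\in\partial f(c_n)$ with $\langle c_n^*,x-c_n\rangle>0$. By pseudomonotonicity, $\langle x^*,x-c_n\rangle>0$. Hence $x^*\ne0$ and $\langle x^*,x-c\rangle\ge0$. We have shown that
$$f(u)<f(x)\quad\Longrightarrow\quad\langle x^*,u-x\rangle\le0.\tag{3}$$
Taking $u=y$ we get $\langle x^*,y-x\rangle=0$. Choose $v$ with $\langle x^*,v\rangle>0$. For $z\in[y,x]$ and $h>0$, (3) gives $f(z+hv)\ge f(x)$. So $f$ is not radially u.s.c. at $z$ when $f(z)<f(x)$.

(b) We use the notation of Theorem 5 and of its proof, with $a=y$ and $e=x-y$. If $0\le\sigma<1$ and $z^*\in\partial f(z(\sigma))$, then $\langle z^*,e\rangle\le0$. Otherwise $\langle z^*,x-z(\sigma)\rangle>0$, and pseudomonotonicity would give $\langle x^*,e\rangle>0$, contrary to (a). By Theorem 5, the set $D\cap[0,1]$ is therefore null.

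Let $I:=\{\sigma\in[0,1]:\varphi(\sigma)>\varphi(0)\}$. If $\sigma\in I$ and $\sigma\le\rho\le1$, the inequality $\varphi(\sigma)\le\max(\varphi(0),\varphi(\rho))$ gives $\varphi(\rho)\ge\varphi(\sigma)$. Thus $I$ is an interval on which $\varphi$ is finite and nondecreasing, and $\varphi$ has a finite nonnegative derivative almost everywhere on $I$.

Put $G:=I\cap\bigcup_kG_k$. Since $D\cap I$ is null, we can write $G=Z\cup N$, where $\varphi'=0$ on $Z$ and $N$ is null. A real function maps the set of zeros of its derivative onto a null set, so $\varphi(Z)$ is null. Moreover, by the definition of $\Sigma_k$,
$$|\varphi(\sigma)-\varphi(\rho)|\le k\|e\|\,|\sigma-\rho|\qquad\text{if }\sigma,\rho\in G_k\text{ and }\|e\|\,|\sigma-\rho|<1/k .$$
Hence each $\varphi(N\cap G_k)$ is null. It follows that $\varphi(G)$ is null, which gives condition (ii). □

If $\dim X=1$, the conclusions $x^*\neq0$ and $\langle x^*,y-x\rangle=0$ of part (a) are incompatible. So in dimension one the implication from pseudomonotonicity to pseudoconvexity needs only reliability and lower semicontinuity.

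The opposite implication is essentially known. We include a proof for completeness; its first half follows [5] and its second half follows [18].

**Proposition 9.** *Let $X$ be $\partial$-reliable with $\partial\subset\partial^\dagger$. Let $f$ be l.s.c. and pseudoconvex, and suppose that $\operatorname{dom}f$ is convex or that $f$ is radially continuous. Then $f$ is quasiconvex and $\partial f$ is pseudomonotone.*

Proof. Suppose $f$ is not quasiconvex. Under either assumption there are $a,b$ and $z\in\,]a,b[$ with
$$r:=\max(f(a),f(b))<f(z)<+\infty .$$
Let $V$ be an open ball centered at $z$ on which $f>r$. The point $z$ is not a local minimizer, since $0\in\partial f(z)$ would give $f(a)\ge f(z)$. So $f(w)<f(z)$ for some $w\in V$. Theorem 1(a) yields $c\in V$ and $c^*\in\partial f(c)$ with $\langle c^*,z-c\rangle>0$. Then $\langle c^*,p-c\rangle>0$ for $p=a$ or for $p=b$, whence $r\ge f(p)\ge f(c)>r$, a contradiction.

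Now let $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ satisfy $\langle x^*,y-x\rangle>0\ge\langle y^*,y-x\rangle$. Pseudoconvexity gives $f(y')\ge f(x)\ge f(y)$ for all $y'$ near $y$. Thus $0\in\partial f(y)$, and so $y$ is a global minimizer. Lemma 2 gives $\langle x^*,y-x\rangle\le0$, a contradiction. □

Theorem 8(a) and Proposition 9, neither of which uses ampleness, contain the characterization [18, Theorem 12] in Banach spaces. Theorem 8(b) leads to the following extension.

**Theorem 10.** *Suppose $X$ is $\partial$-reliable and $(X,\partial)$ is ample. Let $f$ be a l.s.c. function without singular segments. If $\partial f$ is pseudomonotone, then $f$ is pseudoconvex and has a convex domain. The converse holds when $\partial\subset\partial^\dagger$.*

*A function $f$ has no singular segments if, for every segment $L\subset\operatorname{dom}f$,*

*(C) the restriction of $f$ to $L$ is continuous, and*

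*(S) at all but countably many points of $L$, the function $f$ is radially u.s.c. or has finite slope.*

Proof. The first two assertions follow from Theorem 8(b), Theorem 1(b) and Proposition 9.

Assume (C) and (S), and suppose $[a,b]$ is singular. By (C), every $r\in\,]f(a),f(b)[$ is the value of $f$ at some $z_r\in[a,b]$. By (i), $f$ is not radially u.s.c. at $z_r$. By (S), $f$ has finite slope at $z_r$ for all but countably many $r$. This contradicts (ii). □

Conditions (C) and (S) hold for radially continuous functions and for functions which are locally Lipschitzian relative to their domain. Condition (S) also holds if $f$ has a Fréchet subgradient, or a lower subgradient in the sense of Plastria, at each point of its domain. The absence of singular segments is not necessary for pseudoconvexity: the convex function $-s-\sqrt t$ on $\mathbb R^2_+$ has such segments on the axis $t=0$.

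Let us single out the case of constrained problems.

**Corollary 11.** *Let $C$ be a nonempty closed convex subset of $X$, let $g:C\to\mathbb R$ be locally Lipschitzian, and let $f$ be its extension by $+\infty$. Suppose that $\partial=\partial^\uparrow$, or that $X$ is an Asplund space and $\partial^-\subset\partial\subset\partial^\dagger$. Then $f$ is pseudoconvex if and only if $\partial f$ is pseudomonotone.*

The second case includes the Fréchet, Hadamard and limiting subdifferentials. The function $f$ of this corollary is radially continuous only when $C=X$.

## 5 Two functions with the same subdifferential

One might hope to cover all l.s.c. functions by strengthening pseudomonotonicity, for instance to its cyclic version [5]. We now show that no condition on the operator can serve this purpose.

We shall repeatedly use a direct consequence of the definition of $f^\uparrow$. If $f(u+hv)\le f(u)-\gamma h$ for all $u\in\operatorname{dom}f$ near $z$ and all small $h>0$, then
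$$\langle z^*,v\rangle\le-\gamma\qquad\text{for all }z^*\in\partial^\uparrow f(z).\tag{4}$$
In particular, $\partial^\uparrow f(z)$ is empty if $\gamma$ can be taken arbitrarily large.

It is known that the normal cones to the sublevel sets of a quasiconvex function need not determine these sets (see [14], and [6] with its references). In the next statement the subdifferentials themselves coincide, while only one of the two functions is pseudoconvex. The level curves are built from the osculating parabolas of a cubic, a nested family familiar from the Tait–Kneser theorem [9].

**Theorem 12.** *Let $X$ be a Banach space of dimension at least two. There exist a continuous function $f:X\to\mathbb R$ and a l.s.c. function $g:X\to\mathbb R$ with the following properties. For every subdifferential $\partial$ which satisfies $\partial^-\subset\partial\subset\partial^\uparrow$ and is unaffected by the addition of constants:*

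*(a) $\partial f(u)=\partial g(u)$ for all $u\in X$, and this operator is pseudomonotone;*

*(b) $f$ is pseudoconvex;*

*(c) $g$ is not pseudoconvex.*

*When $X=\mathbb R^n$, both functions can be taken semialgebraic.*

Proof. Using real cube roots, define $A:\mathbb R^2\to\mathbb R$ by
$$A(s,t):=\begin{cases}t^{1/3}&\text{if }t\le0,\\[2pt] |s|+(t-|s|^3)^{1/3}&\text{if }0\le t\le2|s|^3,\\[2pt] (4t)^{1/3}&\text{if }t\ge2|s|^3.\end{cases}$$
The formulas agree on the interfaces, so $A$ is continuous. For each $s$, the function $A(s,\cdot)$ is an increasing bijection of $\mathbb R$. Solving $A(s,t)=\alpha$ gives $t=\Phi_\alpha(s)$, where
$$\Phi_\alpha(s)=\alpha^3\quad(\alpha\le0),\qquad\Phi_\alpha(s)=\frac{\alpha^3}{4}+3\alpha\Big(\max\Big\{|s|-\frac\alpha2,\,0\Big\}\Big)^2\quad(\alpha>0).$$
Each $\Phi_\alpha$ is convex, and $[A\ge\alpha]$ is its epigraph. Hence $-A$ is quasiconvex.

Put $w:=t-|s|^3$. For fixed $s$ and $t\notin\{0,|s|^3,2|s|^3\}$, the derivative $\partial A/\partial t$ equals, in the three regions respectively,
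$$\tfrac13|t|^{-2/3},\qquad\tfrac13|w|^{-2/3},\qquad\tfrac13(t/2)^{-2/3}.$$
We have $|t|\le|w|$ in the first region and $t/2\le w$ in the third. So $\partial A/\partial t\ge\frac13|w|^{-2/3}$ in all cases, and
$$A(s,t+h)-A(s,t)\ge\tfrac h3\,(|w|+h)^{-2/3}\qquad(h>0).\tag{5}$$

Choose $e_1,e_2\in X$ with biorthogonal functionals $e_1^*,e_2^*\in X^*$. For $u\in X$ write $s=\langle e_1^*,u\rangle$, $t=\langle e_2^*,u\rangle$ and $w(u)=t-|s|^3$. Define
$$f(u):=-A(s,t),\qquad g(u):=\begin{cases}f(u)-1&\text{if }w(u)\ge0,\\ f(u)&\text{if }w(u)<0.\end{cases}$$
Then $f$ is continuous and quasiconvex, and $g$ is l.s.c. Since $w(u+he_2)=w(u)+h$, inequality (5) gives
$$g(u+he_2)-g(u)\le f(u+he_2)-f(u)\le-\tfrac h3\,(|w(u)|+h)^{-2/3}.\tag{6}$$

If $w(z)=0$, then (4) and (6) show that $\partial^\uparrow f(z)$ and $\partial^\uparrow g(z)$ are both empty. If $w(z)\ne0$, then $f-g$ is constant near $z$. Hence $\partial f=\partial g$ everywhere.

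Let $z^*\in\partial^\uparrow f(z)$. By (4) and (6), $\langle z^*,e_2\rangle<0$. If $f(u)<f(z)$, then $f(u-\varepsilon e_2)<f(z)$ for small $\varepsilon>0$, and Lemma 2 gives
$$\langle z^*,u-z\rangle\le\varepsilon\langle z^*,e_2\rangle<0 .$$
So $f$ is pseudoconvex for $\partial^\uparrow$, hence for $\partial$. By Proposition 9, $\partial^\uparrow f$ is pseudomonotone, and so is $\partial f$. This proves (a) and (b).

For (c), take $x:=e_1$. Near $x$ we have $g=f$, and $g(x)=0$. For $u$ near $x$ with $t\ge0$,
$$g(u)=(s^3-t)^{1/3}-s=-\tfrac13t+o(\|u-x\|).$$
For $u$ near $x$ with $t<0$, we have $g(u)=|t|^{1/3}\ge-\frac13t$. Therefore $x^*:=-\frac13e_2^*$ belongs to $\partial^-g(x)$. With $y:=0$ we have $\langle x^*,y-x\rangle=0$ and $g(y)=-1<g(x)$. □

## 6 Sharpness of the assumptions

We finish by showing that neither (C) nor (S) suffices alone in Theorem 10. In this section $X=\mathbb R^2$, $Q:=\mathbb R_+^2$, $e_2:=(0,1)$, and $\partial$ is any subdifferential with $\partial^-\subset\partial\subset\partial^\uparrow$. Functions defined on $Q$ are extended by $+\infty$. Pseudomonotonicity will be checked with the following lemma.

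**Lemma 13.** *Let $f$ be l.s.c. and quasiconvex, and let $u^*\in\partial^\uparrow f(u)$ and $v^*\in\partial^\uparrow f(v)$ with $\langle u^*,v-u\rangle>0$. Suppose that*
$$\langle v^*,e_2\rangle<0\qquad\text{and}\qquad f(v+\varepsilon e_2)<f(v)\ \text{ for all small }\varepsilon>0.\tag{7}$$
*Then $f(u)<f(v)$. If moreover $f(u-\varepsilon e_2)\to f(u)$ as $\varepsilon\to0_+$, then $\langle v^*,v-u\rangle>0$.*

Proof. For small $\varepsilon>0$ we have $\langle u^*,v+\varepsilon e_2-u\rangle>0$, so Lemma 2 gives $f(u)\le f(v+\varepsilon e_2)<f(v)$. Under the additional assumption, $f(u-\varepsilon e_2)<f(v)$ for small $\varepsilon>0$. Lemma 2 then gives $\langle v^*,v-u\rangle\ge-\varepsilon\langle v^*,e_2\rangle>0$. □

The first example satisfies (C). It also shows that Corollary 11 fails when Lipschitz continuity is replaced by Hölder continuity of any exponent less than one, or even by a modulus behaving like $r\log(1/r)$ near $0$.

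**Proposition 14.** *Let $\omega$ be a concave increasing bijection of $\mathbb R_+$, of class $C^1$ on $]0,+\infty[$, with $\omega'(r)\to+\infty$ as $r\to0_+$. Let*
$$f(s,t):=-\omega^{-1}(s+\omega(t)),\qquad(s,t)\in Q.$$
*On each bounded subset of $Q$ one has $|f(u)-f(v)|\le M\omega(\|u-v\|)$ for some constant $M$. The operator $\partial f$ is pseudomonotone, but $f$ is not pseudoconvex.*

For $\omega(r)=\sqrt r$ this is the function $-(s+\sqrt t)^2$.

Proof. The function $\theta:=\omega^{-1}$ is convex and of class $C^1$ on $\mathbb R_+$, with $\theta'(0)=0$ and $\theta'>0$ elsewhere. The continuity estimate holds because $\omega$ is subadditive and, on bounded sets, $\theta$ is Lipschitzian and $r/\omega(r)$ is bounded. In particular $f$ is l.s.c. It is quasiconvex because $s+\omega(t)$ is concave and $\theta$ is increasing.

For $t>0$ we have
$$-\frac{\partial f}{\partial t}(s,t)=\theta'(s+\omega(t))\,\omega'(t)\ge\theta'(\omega(t))\,\omega'(t)=1 .$$
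Hence $f(v+he_2)\le f(v)-h$ for all $v\in Q$ and $h>0$. By (4), condition (7) holds whenever $v^*\in\partial^\uparrow f(v)$. The same formula shows that $\partial f/\partial t\to-\infty$ as $(s,t)\to(s_0,0)$ with $s_0>0$. So $\partial^\uparrow f(s_0,0)$ is empty for $s_0>0$.

Let $u^*\in\partial^\uparrow f(u)$ and $v^*\in\partial^\uparrow f(v)$ with $\langle u^*,v-u\rangle>0$. Since $f$ is nonincreasing in both variables on $Q$, (4) shows that $u^*$ is nonpositive on $Q$. Thus $u\ne0$, and so the second coordinate of $u$ is positive. Lemma 13 gives $\langle v^*,v-u\rangle>0$. Therefore $\partial f$ is pseudomonotone.

Finally, by convexity of $\theta$, for $(s,t)\in Q$ tending to $0$ we have
$$f(s,t)\ge-t-s\,\theta'(s+\omega(t))=-t+o(\|(s,t)\|).$$
So $x^*:=(0,-1)$ belongs to $\partial^-f(0)$. For $y:=(1,0)$ we have $\langle x^*,y\rangle=0$ and $f(y)=-\theta(1)<f(0)$. □

The second example satisfies (S) in a strong form.

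**Proposition 15.** *For $(s,t)\in Q$ let $f(s,t):=-\min\{1,t/s^2\}$ if $s>0$, and let $f(0,t):=-1$. Then $f$ is l.s.c. and has a Fréchet subgradient at every point of $Q$. The operator $\partial f$ is pseudomonotone, but $f$ is not pseudoconvex.*

Proof. On $Q$ the values of $f$ lie in $[-1,0]$. For $\beta\in[0,1]$, the set $[f\le-\beta]=\{(s,t)\in Q:t\ge\beta s^2\}$ is closed and convex. So $f$ is l.s.c. and quasiconvex. Its restriction to $Q\setminus\{0\}$ is continuous.

At a minimizer, $0$ is a Fréchet subgradient. Near any other point $v$ of $Q$, the function $f$ coincides on $Q$ with the smooth function $-t/s^2$, whose gradient at $v$ belongs to $\partial^-f(v)$. By (4), condition (7) holds at such a point for every $v^*\in\partial^\uparrow f(v)$.

In particular, $x^*:=(0,-1)$ is a Fréchet subgradient at $x:=(1,0)$. Since $\langle x^*,0-x\rangle=0$ and $f(0)=-1<0=f(x)$, the function $f$ is not pseudoconvex.

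Next let $r>0$, $h>0$ and $(s,t)\in Q$ with $2s+h\le r$, and put $\beta:=-f(s,t)$. Then
$$t+hr\ge\beta s^2+\beta h(2s+h)=\beta(s+h)^2,$$
so that $f(s+h,t+hr)\le f(s,t)$. By (4), each element of $\partial^\uparrow f(0)$ is nonpositive at $(1,r)$ for all $r>0$, hence on $Q$.

Now let $u^*\in\partial^\uparrow f(u)$ and $v^*\in\partial^\uparrow f(v)$ with $\langle u^*,v-u\rangle>0$. By what precedes, $u\ne0$. By Lemma 2, $v$ is not a minimizer, so (7) holds and Lemma 13 gives $f(u)<f(v)\le0$. As $f(s,0)=0$ for $s>0$, the second coordinate of $u$ is positive. The second assertion of Lemma 13 now gives $\langle v^*,v-u\rangle>0$. □

## References

[1] D. Aussel, Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach, *J. Optim. Theory Appl.* 97 (1998), 29-45.

[2] D. Aussel, J.-N. Corvellec and M. Lassonde, Subdifferential characterization of quasiconvexity and convexity, *J. Convex Anal.* 1 (1994), 195-201.

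[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] J.-P. Crouzeix, Continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Generalized Concavity in Optimization and Economics*, S. Schaible and W.T. Ziemba, eds., Academic Press, New York, 1981, 109-130.

[5] A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.* 237 (1999), 30-42.

[6] L. De Pascale and P. Pegon, The quasi-convex Rockafellar theorem, *preprint*, arXiv:2610.20542, 2026.

[7] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolinae* 30 (1989), 51-56.

[8] M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology. Weak Asplund Spaces*, Wiley, New York, 1997.

[9] É. Ghys, S. Tabachnikov and V. Timorin, Osculating curves: around the Tait–Kneser theorem, *Math. Intelligencer* 35 (2013), 61-66.

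[10] A. Hassouni and A. Jaddar, On pseudoconvex functions and applications to global optimization, *ESAIM Proc.* 20 (2007), 138-148.

[11] V.I. Ivanov, Characterizations of pseudoconvex functions, *preprint*, arXiv:1806.07931, 2018.

[12] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.* 18 (1976), 445-454.

[13] D.T. Luc, Characterizations of quasiconvex functions, *Bull. Austral. Math. Soc.* 48 (1993), 393-405.

[14] A. Mas-Colell, The recoverability of consumers' preferences from market demand behavior, *Econometrica* 45 (1977), 1409-1430.

[15] I. Namioka and R.R. Phelps, Banach spaces which are Asplund spaces, *Duke Math. J.* 42 (1975), 735-750.

[16] J.C. Oxtoby, *Measure and Category*, second edition, Springer, New York, 1980.

[17] M. Pedramfar, R. Khanna, C.J. Quinn and V. Aggarwal, Tilted convexity and an exact offline-online separation, *preprint*, arXiv:2611.03472, 2026.

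[18] J.-P. Penot, Are generalized derivatives useful for generalized convex functions?, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, J.-P. Crouzeix, J.-E. Martínez-Legaz and M. Volle, eds., Kluwer, Dordrecht, 1998, 3-59.

[19] J.-P. Penot and P.H. Quang, Generalized convexity of functions and generalized monotonicity of set-valued maps, *J. Optim. Theory Appl.* 92 (1997), 343-356.

[20] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, *J. Optim. Theory Appl.* 46 (1985), 37-53.

[21] P.J. Rabier, Differentiability of quasiconvex functions on separable Banach spaces, arXiv:1301.2852, 2013.

[22] N.K. Ribarska, Internal characterization of fragmentable spaces, *Mathematika* 34 (1987), 243-257.

[23] N.K. Ribarska, The dual of a Gâteaux smooth Banach space is weak star fragmentable, *Proc. Amer. Math. Soc.* 114 (1992), 1003-1008.

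[24] R.T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.* 32 (1980), 257-280.

[25] D. Zagrodny, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.* 12 (1988), 1413-1428.
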